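# SHARP TAUBERIAN THEOREMS FOR THE SADDLEPOINT OF *M*-ESTIMATES WITH BOUNDED MONOTONE SCORES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\alpha(t)$ be the saddlepoint of an $M$-estimate of location whose score is odd, continuous and monotone with finite supremum $M$. Let $H=-\log(1-F)$, where $F$ has unbounded right support. Takeuchi (2006) stated that $2M\alpha(t)\sim H(t)$. We show that this can fail, and that it holds if and only if $H(t+1)\sim H(t)$, or equivalently $\alpha(t+1)\sim\alpha(t)$. In that case an explicit minimax formula gives $\alpha(t)$ with error $O(\log H(t))$, and this order cannot be improved in general. For continuous $F$ and scores satisfying a concavity and a doubling condition, we characterize when $\exp[-2M\alpha(t)]$ is asymptotically equal to the tail probability at each of a family of shifted points. The criterion can be expressed by $H$ alone or by $\alpha$ alone, and under it $\alpha(t)$ is determined up to $o(1)$.

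*Key Words and Phrases:* Laplace transform, $M$-estimate, Mercerian theorem, Regular variation, Saddlepoint approximations, Tail probability, Tauberian theorem.

## 1. Introduction

The saddlepoint method of Daniels (1954) was carried over to $M$-estimates of location by Field and Hampel (1982); see also Field and Ronchetti (1990). For observations with distribution function $F$ and a score function $\psi$, the approximation at a point $t$ is built on the root $a=\alpha(t)$ of

$$g(t,a)=\int\psi(x-t)\exp[a\psi(x-t)]\,dF(x)=0. \tag{1.1}$$

Write $\bar F=1-F$ and $H=-\log\bar F$. The main theorem of Takeuchi (2006, Theorem 4.1) states, for continuous symmetric $F$ with unbounded support and a bounded score with supremum $M$, that

$$\alpha(t)\sim \frac{H(t)}{2M}\quad\text{as } t\to\infty. \tag{1.2}$$

Its proof is written for continuous, strictly increasing scores. We know of no later refinement. Related work deals with the tails of the estimate itself (Jurečková (1981)) and with tail exactness of the approximation for sums (Barndorff-Nielsen and Klüppelberg (1999)). The Tauberian theorems of exponential type (Bingham et al. (1987), Section 4.12) concern one fixed Laplace transform, whereas the transform in (1.1) moves with $t$.

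Relation (1.2) leaves three questions open. It is not true for every $F$ (Note 3.5), so its range of validity has to be found. It has no remainder term. Finally, the saddlepoint enters the approximation through an exponential, and (1.2) cannot be exponentiated.

Section 2 contains the basic bounds. In Section 3 we give necessary and sufficient conditions for (1.2) (Theorem 3.1). Under these conditions we show that

$$\beta(t)=\sup_{v>0}\,\inf_{u>0}\frac{H(t+u)-H(t-v)}{\psi(u)+\psi(v)} \tag{1.3}$$

approximates $\alpha(t)$ within $O(\log H(t))$ (Theorem 3.2). We also find the constant that replaces $1/(2M)$ when $H$ grows exponentially and $\psi'(0)$ exists. In Section 4, for continuous $F$ and concave scores with a doubling property, we prove Tauberian theorems for $\bar F$ itself in place of its logarithm (Theorems 4.4 and 4.8). For instance, if $\psi$ is Huber's score with corner $k$ and $H$ is continuously differentiable with $H'=o(H)$, then

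$$\bar F(t+k)\sim\exp[-2k\alpha(t)].$$

The standing assumptions are as follows.

(A. 1) $F(x)<1$ for every $x$.

(A. 2) $\psi$ is odd, continuous and nondecreasing, $\psi(x)>0$ for $x>0$, and $M=\lim_{x\to\infty}\psi(x)<\infty$.

Symmetry of $F$ is never needed. Monotonicity of $\psi$ is relaxed in Proposition 3.6, but scores that redescend to zero are not treated. Dividing $\psi$ by $M$ multiplies $\alpha$ and $\beta$ by $M$, so **we take $M=1$ from now on**, except in Note 4.6. We let $X$ have distribution function $F$ and put $Y=\psi(X-t)$. Limits are taken as $t\to\infty$ unless otherwise stated.

## 2. Existence and Bounds of the Saddlepoint

Put $m(a)=\mathrm E e^{aY}$, so that $m'(a)=g(t,a)$.

LEMMA 2.1. *For large $t$, (1.1) has a unique root $\alpha(t)$. It is positive, minimizes $m$, and is continuous in $t$.*

PROOF. We have $\mathrm EY\to-1$ and $\mathrm P(Y>0)>0$. So for large $t$ the function $m$ is strictly convex, $m'(0)<0$ and $m(\infty)=\infty$. The root is continuous because $g$ is jointly continuous and strictly increasing in $a$. □

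With $\alpha=\alpha(t)$, equation (1.1) reads $A=B$, where

$$A=\mathrm E[Ye^{\alpha Y};X>t],\qquad B=\mathrm E[|Y|e^{\alpha Y};X\le t].$$

The device of splitting these integrals near $t$ is taken from Takeuchi (2006).

LEMMA 2.2. *Fix $u>0$ and put $p=\psi(u)$. Then*

$$2\alpha(t)\ge H(t)+o(1), \tag{2.1}$$

$$\alpha(t)\ge\min\Big\{\frac{H(t)}{1+p},\ \frac{H(t+u)}2\Big\}+O(1), \tag{2.2}$$

$$\alpha(t)\le\max\Big\{\frac{H(t+u)}{2p},\ \frac{H(t+u)-H(t-u)}{p}\Big\}+O(1). \tag{2.3}$$

PROOF. Since $\mathrm E[|Y|;X\le t]\to1$, we have, for all $v>0$,

$$(1-o(1))e^{-\alpha}\le B\le e^{-\alpha\psi(v)}+e^{-H(t-v)}. \tag{2.4}$$

Moreover $A\le e^{\alpha-H(t)}$ and

$$p\,e^{\alpha p-H(t+u)}\le A\le e^{\alpha p-H(t)}+e^{\alpha-H(t+u)}.$$

The two upper bounds for $A$ and the lower bound for $B$ give (2.1) and (2.2). The lower bound for $A$ and the upper bound for $B$ with $v=u$ give (2.3). □

Next we compare $m$ with its largest term, as in Laplace's method. For $a\ge0$ let

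$$S_+(a)=\sup_{u>0}\{a\psi(u)-H(t+u)\},\qquad S_-(a)=\sup_{v>0}\{-a\psi(v)-H(t-v)\},$$

and $S=\max(S_+,S_-)$. The function $S_+$ is nondecreasing, $S_-$ is nonincreasing, and both are 1-Lipschitz. Letting $v\to\infty$ shows that $S_-(a)\ge-a$. By right continuity of $H$, $S(a)$ is the supremum of $a\psi(u)-H(t+u)$ over all real $u$.

LEMMA 2.3. *For $a\ge0$,*

$$S(a)\le\log m(a)\le S(a)+\log(1+2a). \tag{2.5}$$

*The number $\beta=\beta(t)$ is finite, $\beta\ge H(t)/2$, and $S_+(\beta)=S_-(\beta)$.*

PROOF. The left inequality is Markov's. For $|y|<1$ let $u_y$ be the largest solution of $\psi(u)=y$. Then $e^{ay}\mathrm P(Y>y)=e^{a\psi(u_y)-H(t+u_y)}\le e^{S(a)}$. Hence

$$m(a)=e^{-a}+\int_{-1}^1ae^{ay}\,\mathrm P(Y>y)\,dy\le(1+2a)e^{S(a)}.$$

In (1.3), taking $u=1$ gives $\beta\le H(t+1)/\psi(1)$, and letting $v\to\infty$ gives $\beta\ge H(t)/2$. If $a>\beta$, then for each $v$ there is a $u$ with $a\psi(u)-H(t+u)>-a\psi(v)-H(t-v)$, so $S_+(a)\ge S_-(a)$. If $a<\beta$, then for some $v$ the opposite inequality holds for all $u$, so $S_+(a)\le S_-(a)$. Continuity gives equality at $\beta$. □

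## 3. Tauberian Property on the Logarithmic Scale

THEOREM 3.1. *Under (A. 1) and (A. 2) the following are equivalent:*

(i) $2\alpha(t)\sim H(t)$;

(ii) $H(t+1)\sim H(t)$;

(iii) $\alpha(t+1)\sim\alpha(t)$.

*Consequently, if $R(t+1)\sim R(t)$, then $\alpha\sim R$ if and only if $H\sim2R$.*

PROOF. Under (ii), monotonicity gives $H(t\pm u)\sim H(t)$ for each $u$. By (2.3), $\limsup\alpha/H\le1/(2\psi(u))$. Letting $u\to\infty$ and using (2.1), we obtain (i).

Assume (i), and choose $u>0$ with $p=\psi(u)<1$. Then $H(t)/(1+p)-\alpha(t)\to\infty$, so (2.2) forces $H(t+u)\le2\alpha(t)+O(1)$. Thus $H(t+u)\sim H(t)$, and finitely many repetitions give (ii). Together, (i) and (ii) give (iii).

Assume (iii). Fix an integer $u\ge1$, put $p=\psi(u)$, and fix an integer $N>2/p$. Consider the points $s_j=t-(2j-1)u$ for $1\le j\le N$. The increments $H(s_j+u)-H(s_j-u)$ have sum at most $H(t)$, and $H(t)\le2\alpha(t)+o(1)$ by (2.1). So one of these points, say $s$, satisfies

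$$\frac{H(s+u)-H(s-u)}{p}\le\Big(\frac2{Np}+o(1)\Big)\alpha(t).$$

By (iii), $\alpha(s)\sim\alpha(t)$. Since $2/(Np)<1$, (2.3) applied at $s$ forces

$$\alpha(s)\le \frac{H(s+u)}{2p}+O(1)\le\frac{H(t)}{2p}+O(1).$$

Hence $\limsup\alpha/H\le1/(2\psi(u))$, and (i) follows as before. □

The implication from (iii) to (i) is Tauberian, and it needs no regularity of $F$. The implication from (i) to (ii) is Mercerian. We now supply the remainder.

THEOREM 3.2. *Under (A. 1), (A. 2) and any one of* (i)–(iii),

$$|\alpha(t)-\beta(t)|\le(1+o(1))\log H(t).$$

PROOF. Fix $u>0$ and put $p=\psi(u)$. Separating the cases $v\ge u$ and $v<u$ in (1.3), we see that $\beta$ is at most the maximum in (2.3). With (ii) and Lemma 2.3, this gives $\beta\sim H(t)/2$.

Fix $0<\eta<1$ and take $u_\eta$ with $\psi(u_\eta)=\eta$. Uniformly for $|u|\le u_\eta$,

$$\beta\psi(u)-H(t+u)\le(\eta/2-1+o(1))H(t).$$

On the other hand, $S_+(\beta)=S_-(\beta)\ge-\beta=-(1/2+o(1))H(t)$. So for large $t$ the suprema defining $S_\pm(\beta)$ may be restricted to $u>u_\eta$ and $v>u_\eta$, where $\psi\ge\eta$. It follows that

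$$S(a)\ge S(\beta)+\eta|a-\beta|\quad\text{for all } a\ge0.$$

Since $\alpha$ minimizes $m$, (2.5) gives $S(\alpha)\le\log m(\beta)\le S(\beta)+\log(1+2\beta)$. Therefore $\eta|\alpha-\beta|\le\log(1+2\beta)$. Let $\eta\uparrow1$. □

NOTE 3.3. The order $\log H(t)$ is attained. Let $F$ be standard normal and $\psi=\tanh$. Then $x<H'(x)\sim x$ and $0<H''<1$, and Theorem 3.1 gives $\alpha\sim t^2/4$.

The function $\phi(u)=\alpha\tanh u-H(t+u)$ is concave for $u>0$. It is maximal at the point $u_*$ where $\alpha\operatorname{sech}^2u_*=H'(t+u_*)$, so $u_*=\frac12\log t+o(1)$. For $|u-u_*|\le1$ we have $\phi''(u)=O(t)$. As $dF=H'e^{-H}dx$, integration over $|u-u_*|\le t^{-1/2}$ gives $A\ge ct^{1/2}e^{S_+(\alpha)}$ for some $c>0$. By (2.4) with $v=2\log t$, we have $B\le2e^{-\alpha}\le2e^{S_-(\alpha)}$ for large $t$.

Thus $S_-(\alpha)-S_+(\alpha)\ge\frac12\log t-O(1)$. The function $S_--S_+$ is nonincreasing and 2-Lipschitz, and it vanishes at $\beta$. Hence

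$$\beta-\alpha\ge(1/8+o(1))\log H(t).$$

By comparison, the error of (1.2) is here at least of order $t\log t$. Indeed, Theorem 3.2 gives $S_+(\alpha)\ge-\alpha-O(\log t)$, so that $2\alpha\ge H(t+u_*)-O(\log t)$.

When $H$ grows exponentially, the constant in (1.2) changes and depends on the whole score function.

THEOREM 3.4. *Assume (A. 1) and (A. 2), and let $\psi$ be differentiable at $0$. Suppose that $H(t+u)/H(t)\to e^{\rho u}$ for every $u$, where $0<\rho<\infty$. Then*

$$\Sigma(c)=\sup_{u\in\mathbf R}\{c\psi(u)-e^{\rho u}\},\qquad c\ge0,$$

*has a unique minimum point $c_\rho$. Moreover $\alpha(t)\sim c_\rho H(t)$ and $c_\rho>1/2$.*

PROOF. The function $\Sigma$ is convex and tends to infinity, and each supremum is attained in $[-\infty,\infty)$. Suppose that $\Sigma$ is constant on an open interval. For $c$ in that interval and a maximizing $u$, the number $\psi(u)$ is a subgradient of $\Sigma$ at $c$, so $u=0$. Then $c\psi'(0)=\rho$, which cannot hold throughout the interval. Hence $c_\rho$ is unique.

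By monotonicity, $H(t+u)/H(t)\to e^{\rho u}$ uniformly on each half-line $u\le U$. For $u>U$ the ratio is at least $e^{\rho U}+o(1)$. Therefore $S(cH(t))/H(t)\to\Sigma(c)$. By (2.5), the convex functions $c\mapsto\log m(cH(t))/H(t)$ have the same limit. Their minimum points $\alpha(t)/H(t)$ thus converge to $c_\rho$. Finally $c_\rho\ge1/2$ by (2.1), and Theorem 3.1 excludes equality. □

NOTE 3.5. Let $F$ be symmetric with $\bar F(x)=\frac12\exp(1-e^{\rho x})$ for $x\ge0$, where $\rho\ge1$, and let $\psi=\tanh$. All assumptions of Takeuchi (2006) are satisfied. From $\tanh u\le e^u-1\le(e^{\rho u}-1)/\rho$ for all real $u$ we get $\Sigma(\rho)=-1=\min\Sigma$. Hence $\alpha(t)\sim\rho H(t)$, and (1.2) is wrong by the factor $2\rho$. The gap lies in the upper bound (4.5) of that paper. The denominator inside its logarithm is subsequently treated as $1-F(t)$, although it is negative for light tails.

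The assumptions of that paper also admit scores that are not monotone. Those with a positive limit are settled as follows.

PROPOSITION 3.6. *Assume (A. 1). Let $\psi$ be odd, continuous and nonnegative on $(0,\infty)$, with supremum $1$ and limit $L>0$ at infinity. If $L=1$, Theorem 3.1 remains true. If $L<1$, then $\liminf\alpha/H\ge1/(1+L)$, so* (i) *fails for every $F$.*

PROOF. The proof of Lemma 2.1 applies, with $\mathrm EY\to-L$.

Let $L=1$. The proof of Lemma 2.2 gives (2.1). It gives (2.2) with $p=\max_{[0,u]}\psi$, and (2.3) for large $u$ with $p=\inf_{[u,\infty)}\psi$. The first $p$ is less than $1$ for small $u$, and the second tends to $1$ as $u\to\infty$. The proof of Theorem 3.1 uses nothing else.

If $L<1$, compare $A\le e^{\alpha-H(t)}$ with $B\ge(L-\varepsilon)(1-o(1))e^{-\alpha(L+\varepsilon)}$, and let $\varepsilon\downarrow0$. □

## 4. Tauberian Property for the Tail Probability

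We now seek $\alpha(t)$ up to $o(1)$. Let $\psi$ be concave on $[0,\infty)$. For $0<s\le1$ let $q(s)\ge0$ be the unique solution of $1-\psi(u)=s$, and put $q(s)=0$ for $s>1$. Define

$$w(a)=q(1/(2a))-q(1/a),\qquad a\ge1.$$

In addition to (A. 1) and (A. 2), the following is assumed in this section.

(A. 3) $F$ is continuous, $\psi$ is concave on $[0,\infty)$, and $w(2a)\le Cw(a)$ for some $C$ and all $a\ge1$.

The conditions on $\psi$ hold for Huber's score, for $\tanh$ and for $(2/\pi)\arctan$. In these cases $w(a)$ is of order $1/a$, $1$ and $a$ respectively.

The function $q$ is convex and nonincreasing, and $-2aw(a)$ is the slope of its chord over $[1/(2a),1/a]$. So $aw(a)$ is nondecreasing. Together with (A. 3), this gives

$$w(a)\ge w(1)/a,\qquad w(b)\asymp w(a)\ \text{ whenever } b\asymp a. \tag{4.1}$$

Comparing slopes of chords, we obtain

$$0\le q(1/a)-q(s/a)\le2\min(s,a)\,w(a)\quad (s\ge1),\qquad q(1/a)\le2aw(a). \tag{4.2}$$

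For $s<1$ we add finitely many terms $w(2^ja)$ and use (4.1). With (4.2) this gives

$$q(s/a)-q(1/a)=O(w(a))\quad\text{locally uniformly in } s>0. \tag{4.3}$$

DEFINITION 4.1. A continuous function $R$ that tends to infinity is *flat* if

$$\sup_{0\le y\le1}\big|R\big(t+y\,w(R(t))\big)-R(t)\big|\to0.$$

This notion is modelled on Beurling slow variation (Bingham et al. (1987), Section 2.11; Bingham and Ostaszewski (2016)). Here the window is fixed by the score and by the level of $R$. The next lemma is a bound of Potter's type.

LEMMA 4.2. *Let $R$ be flat and $K>0$. There is a function $\varepsilon(t)\to0$ such that, for large $t$,*

$$\big|R\big(t+y\,w(R(t))\big)-R(t)\big|\le\varepsilon(t)(1+|y|)\quad\text{for } |y|\le KR(t),$$

*and the points $t+y\,w(R(t))$ tend to infinity uniformly in this range. In particular $R(t+1)\sim R(t)$.*

PROOF. Put $r=R(t)$, and let $I$ be the largest interval containing $t$ on which $r/2\le R\le2r$. It is compact, and its left endpoint tends to infinity. By (4.1), $w(R(s))\ge cw(r)$ on $I$ for a constant $c>0$. So flatness provides $\delta(t)\to0$ such that

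$$|R(s)-r|\le\delta(t)\Big(1+\frac{|s-t|}{cw(r)}\Big),\qquad s\in I.$$

At both endpoints of $I$ the left side is at least $r/2$. Hence $I$ contains $[t-Krw(r),\,t+Krw(r)]$ for large $t$, and the bound follows. For the last claim take $y=1/w(r)\le r/w(1)$. □

This proof works for any window of the same order as $w$. So flatness is unchanged if $w$ is replaced by such a window.

Put

$$\Phi(t,a)=\mathrm E[e^{-a(1-Y)};X>t]=\int_0^\infty e^{-s}\,\bar F(t+q(s/a))\,ds. \tag{4.4}$$

The second equality is Fubini's theorem. The first expression shows that $|\partial\log\Phi/\partial a|\le1$.

LEMMA 4.3. *Suppose that $2\alpha\sim H$, and that $H(t-q(\eta/\alpha(t)))\sim H(t)$ for every $\eta>0$. Then*

$$\Phi(t,\alpha(t))\sim e^{-2\alpha(t)}. \tag{4.5}$$

*Both hypotheses hold if $H$ or $\alpha$ is flat.*

PROOF. Taking $v=q(\eta/\alpha)$ in (2.4) gives $B\le e^{-\alpha+\eta}+e^{-(2+o(1))\alpha}$. As $\eta$ is arbitrary, $A=B\sim e^{-\alpha}$.

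For $0<\eta<1$, the event $\{X>t,\ Y\le1-\eta\}$ contributes at most $e^{-\alpha\eta-H(t)}=o(e^{-2\alpha})$ to $\Phi(t,\alpha)$. Therefore

$$e^{-\alpha}A\le\Phi(t,\alpha)\le\frac{e^{-\alpha}A}{1-\eta}+o(e^{-2\alpha}),$$

which proves (4.5).

Now let $R=H$ or $R=\alpha$ be flat. Lemma 4.2 and Theorem 3.1 give $2\alpha\sim H$. By (4.1)–(4.3), $v=O(R(t)w(R(t)))$. So Lemma 4.2 gives $t-v\to\infty$ and $R(t-v)\sim R(t)$, whence $H(t-v)\sim H(t)$. □

THEOREM 4.4. *Under (A. 1)–(A. 3) the following are equivalent:*

(a) *$H$ is flat;*

(b) *$\alpha$ is flat;*

(c) *$\bar F\big(t+q(c/\alpha(t))\big)\sim e^{-2\alpha(t)}$ for every $c>0$.*

*When they hold,*

$$2\alpha(t)=H\big(t+q(1/H(t))\big)+o(1). \tag{4.6}$$

PROOF. Write $a=\alpha(t)$, $w=w(a)$ and $x=x(t)=t+q(1/a)$.

*(a) implies (c).* We have $H(t)\sim2a$, and $0\le x-t\le2aw$ by (4.2). So Lemma 4.2 gives $H(x)\sim2a$. Apply that lemma again, now at $x$. By (4.3), $H(t+q(s/a))-H(x)\to0$ for each $s>0$. By (4.2), for large $t$,

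$$H(x)-H(t+q(s/a))\le(1+s)/2\quad\text{for all } s\ge1.$$

For $s<1$ the left side is nonpositive. Dominated convergence in (4.4) yields $\Phi(t,a)\sim\bar F(x)\sim\bar F(t+q(c/a))$. Now use (4.5).

*(c) implies (a).* The cases $c=1$ and $c=1/2$ show that $H(x)$ and $H(x+w)$ both equal $2a+o(1)$. By (4.1), $w\ge c_0w(H(x))$ for a constant $c_0>0$. The function $x(t)$ is continuous and tends to infinity, so it takes every large value. Hence $H(x+c_0w(H(x)))-H(x)\to0$ as $x\to\infty$. Since $H$ is monotone, it is flat.

*(a) implies (b).* Let $t'=t+yw$ with $0\le y\le1$. Uniformly in $y$ we have $H(t')\sim H(t)$, and so $\alpha(t')\sim a$. By (4.3), $x(t')-x(t)=O(w)$. Then (c) and Lemma 4.2 give

$$2\alpha(t')-2a=H(x(t'))-H(x(t))+o(1)\to0.$$

*(b) implies (c).* First we find an integrable majorant. Restricting (4.4) to $s\ge1$ and using (4.5), we get

$$\bar F(x(t'))\le3e^{-2\alpha(t')}\quad\text{for all large } t'. \tag{4.7}$$

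For $s\ge1$ put $t'=t-(2\min(s,a)+1)w$. By Lemma 4.2, for large $t$ and all $s\ge1$, the point $t'$ is large and

$$a-(1+s)/4\le\alpha(t')\le2a.$$

By the upper bound and (4.2), $x(t')\le t'+q(1/a)+w\le t+q(s/a)$. The lower bound and (4.7) then give

$$\bar F(t+q(s/a))\le3e^{(1+s)/2}e^{-2a}. \tag{4.8}$$

For $s<1$, (4.8) follows directly from (4.7).

Next fix $N>1$. Lemma 4.2 gives $\alpha(t\pm Nw)=a+o(1)$. By (4.5) and the bound on $\partial\log\Phi/\partial a$, we have $\Phi(t\pm Nw,a)\sim e^{-2a}$. Subtracting these two relations,

$$\int_0^\infty e^{-s}\big\{\bar F(t-Nw+q(s/a))-\bar F(t+Nw+q(s/a))\big\}\,ds=o(e^{-2a}).$$

The integrand is nonnegative, and $x\le t+q(s/a)\le x+w$ for $1/2\le s\le1$. Therefore

$$\bar F(x-(N-1)w)-\bar F(x+Nw)=o(e^{-2a}).$$

Since $N$ is arbitrary, (4.3) gives

$$\bar F(t+q(s/a))=\bar F(x)+o(e^{-2a})\quad\text{for each } s>0. \tag{4.9}$$

By (4.7)–(4.9) and dominated convergence in (4.4), $\Phi(t,a)=\bar F(x)+o(e^{-2a})$. So $\bar F(x)\sim e^{-2a}$ by (4.5), and (4.9) gives (c).

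Finally, $1/(3a)\le1/H(t)\le1/a$ for large $t$. Thus (4.6) follows from (c) with $c=1/3$ and $c=1$. □

NOTE 4.5. For the three scores mentioned above, condition (a) reads as follows.

- Huber's score: $\bar F(t+1/H(t))\sim\bar F(t)$.
- $\tanh$: $\bar F(t+1)\sim\bar F(t)$.
- $(2/\pi)\arctan$: $\bar F(t+H(t))\sim\bar F(t)$.

The first condition holds whenever $H$ is eventually continuously differentiable with $H'=o(H)$. This includes the normal, Laplace, logistic, Weibull, lognormal and Student distributions.

NOTE 4.6. For $\psi(x)=\max(-k,\min(x,k))$ we have $M=k$, and the normalized score has $q(s)=k(1-s)$ on $(0,1]$. If $H$ is flat, (4.6) and Lemma 4.2 give

$$\alpha(t)=\frac{H(t+k)}{2k}+o(1). \tag{4.10}$$

For the standard normal distribution this is

$$\alpha(t)=\frac{(t+k)^2+2\log t+\log2\pi}{4k}+o(1),$$

where Takeuchi (2006, Note 4.2) has $\alpha(t)\sim t^2/(4k)$. Table 1 compares (1.2) and (4.10) with the values of $\alpha(t)$ computed in that paper for the density $\frac12e^{-|x|}$ and $k=1.5$.

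Table 1.

| $t$ | 20 | 40 | 60 | 80 | 100 | 200 | 300 |
|---|---|---|---|---|---|---|---|
| $\alpha(t)$ | 7.3538 | 14.041 | 20.715 | 27.386 | 34.055 | 67.393 | 100.73 |
| (1.2) | 6.8977 | 13.564 | 20.231 | 26.898 | 33.564 | 66.898 | 100.23 |
| (4.10) | 7.3977 | 14.064 | 20.731 | 27.398 | 34.064 | 67.398 | 100.73 |

The proof of Corollary 4.10 in Takeuchi (2006) passes from (1.2) to $\bar F(t)\sim e^{-2M\alpha(t)}$. In the example of Table 1 the ratio of the two sides tends to $e^k$, so this step is not valid in general. For regularly varying tails it can be justified, and it has a converse.

COROLLARY 4.7. *Assume (A. 1)–(A. 3) and let $\nu\ge0$. Then $\bar F$ is regularly varying with index $-\nu$ if and only if $e^{-2\alpha}$ is. In that case $\bar F(t)\sim e^{-2\alpha(t)}$.*

PROOF. By (4.1) and (4.2), $w(a)$ and $q(1/a)$ grow at most polynomially. Let $R$ be $H$ or $2\alpha$, and suppose that $e^{-R}$ is regularly varying. Then $R=O(\log t)$, so $w(R(t))=o(t)$. The uniform convergence theorem (Bingham et al. (1987), Theorem 1.5.2) gives (a) or (b) respectively. Hence $\bar F(x(t))\sim e^{-2\alpha(t)}$, where $x(t)\sim t$.

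If $R=H$, then $\bar F(x(t))\sim\bar F(t)$ and we are done. If $R=2\alpha$, then $\bar F(x(t))\sim e^{-2\alpha(x(t))}$, and $x(t)$ takes every large value. □

Exponential tails are not flat for scores such as $\tanh$. In that case a gamma factor appears. We use Karamata's theorem in the following form (Bingham et al. (1987), Theorem 1.7.1′). For a positive random variable $Z$ and $\theta\ge0$, $\mathrm P(Z\le z)$ is regularly varying at $0$ with index $\theta$ if and only if $\mathrm Ee^{-\lambda Z}$ is regularly varying at infinity with index $-\theta$. In that case $\mathrm Ee^{-\lambda Z}\sim\Gamma(1+\theta)\mathrm P(Z\le1/\lambda)$.

THEOREM 4.8. *Assume (A. 1)–(A. 3), and let $1-\psi(u)\sim be^{-\kappa u}$ as $u\to\infty$, with $b,\kappa>0$. For $0\le\gamma<\infty$ the following are equivalent:*

(d) *$H(t+y)-H(t)\to\gamma y$ for every $y$;*

(e) *$\alpha(t+y)-\alpha(t)\to\gamma y/2$ for every $y$.*

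*When they hold,*

$$e^{-2\alpha(t)}\sim\Gamma(1+\gamma/\kappa)\,\bar F\big(t+\kappa^{-1}\log(b\alpha(t))\big). \tag{4.11}$$

PROOF. Assume (d) or (e). Theorem 3.1 gives $2\alpha\sim H$, and one of $H$, $\alpha$ has eventually bounded increments over unit steps. Consequently $\alpha=O(t)$, and $H(t-v)\sim H(t)$ whenever $0\le v=O(\log\alpha(t))$. Since $q(\eta/\alpha)=O(\log\alpha)$, Lemma 4.3 gives (4.5).

Put $\Lambda(\lambda)=\mathrm E\exp(-\lambda e^{-\kappa X})$ and $\lambda(t)=b\alpha(t)e^{\kappa t}$. Then $\lambda(t+y)/\lambda(t)\to e^{\kappa y}$. Given $0<\varepsilon<1$, choose $u>0$ such that $(1-\psi(z))/(be^{-\kappa z})$ lies in $[1-\varepsilon,1+\varepsilon]$ for $z>u$.

The event $X\le t+u$ contributes $o(e^{-2\alpha})$ both to $\Phi(t,\alpha)$ and to $\Lambda((1\pm\varepsilon)\lambda(t))$. To see this, fix a large $v$. On $X\le t-v$ the integrands are at most $e^{-3\alpha}$. On $t-v<X\le t+u$ they are at most $e^{-c\alpha}$ for some $c>0$, and this event has probability at most $e^{-(2+o(1))\alpha}$. Comparing the integrands on $X>t+u$, we obtain

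$$(1-o(1))\,\Lambda((1+\varepsilon)\lambda(t))\le e^{-2\alpha(t)}\le(1+o(1))\,\Lambda((1-\varepsilon)\lambda(t)). \tag{4.12}$$

Under (d), Karamata's theorem with $Z=e^{-\kappa X}$ shows that $\Lambda$ is regularly varying with index $-\gamma/\kappa$, and that $\Lambda(\lambda)\sim\Gamma(1+\gamma/\kappa)\bar F(\kappa^{-1}\log\lambda)$. Letting $\varepsilon\downarrow0$ in (4.12) gives $e^{-2\alpha(t)}\sim\Lambda(\lambda(t))$. This yields (e) and (4.11).

Under (e), fix $y>0$ and take $\varepsilon$ with $(1-\varepsilon)e^{\kappa y}>1$. Apply (4.12) at $t-y$ and at $t+y$. As $\Lambda$ is decreasing, all limit points of $\Lambda(\lambda(t))e^{2\alpha(t)}$ lie in $[e^{-\gamma y},e^{\gamma y}]$. Since $y>0$ is arbitrary, $\Lambda(\lambda(t))\sim e^{-2\alpha(t)}$. Hence $\Lambda(\lambda(t+y))/\Lambda(\lambda(t))\to e^{-\gamma y}$ for every $y$. Because $\Lambda$ is monotone and $\lambda(t)$ takes every large value, $\Lambda$ is regularly varying with index $-\gamma/\kappa$. Karamata's theorem now gives (d). □
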